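# Pure States and the Bethe Free Energy of Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bethe Approximation, Cavity Method, Pure States, Loopy Belief Propagation, Boltzmann Machines

## Abstract

A stationary point of the Bethe free energy is meant to describe one mode of a distribution, but a strongly coupled Boltzmann machine may have exponentially many. We determine what the approximation computes in that situation when the loops are long. Beliefs are called *pure* if, in the tree distribution they define, a node is nearly independent of all distant nodes taken together. Pure beliefs are shown to be asymptotically the marginals of a true distribution, and the largest entropy of such a distribution is the Bethe entropy. The Boltzmann distribution is then split into pieces indexed by pure, nearly stationary points. Each piece has the Bethe means and, to exponential order, the Bethe weight. This proves the basic postulate of the cavity method for all machines with bounded degrees, bounded parameters and diverging girth. No condition is placed on signs, temperature or uniqueness, and the graph need not be random.

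## 1 Introduction

Belief propagation is exact on trees, and on other graphs its fixed points are the stationary points of the Bethe free energy [22]. Welling and Teh [20] rewrote this free energy as a function of the means of a Boltzmann machine. They showed that its error is of the order of the product of the weights around a shortest loop, provided that Plefka's expansion converges. As a general rule, they suggested that the approximation is accurate when correlations decay before they can travel around a loop. They also pointed out two difficulties. The beliefs need not come from any distribution, so the variational bound of mean field theory is lost. Moreover, large weights produce many modes, and there all the methods they tested failed.

The cavity method makes a precise proposal for this regime [13], [12, ch. 19]. It postulates that the Boltzmann distribution is a mixture of extremal states, that each state is an approximate fixed point of belief propagation, and that its weight is given by its Bethe free energy.

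Most rigorous work on general graphs with long loops concerns cases in which one fixed point gives the free energy. These include uniqueness regimes and ferromagnets [7], [8], strong spatial mixing [1], and weights satisfying a spectral condition [14]. For attractive weights the Bethe partition function is always a lower bound [17]. Coja-Oghlan and Perkins [4], [5] obtained a decomposition into approximate fixed points on random graphs. Their states are defined by pair correlations, which do not resolve a shattered distribution into its modes. Shriver [18] identified the entropy of the free Ising state on random regular graphs up to the reconstruction threshold. Nam, Sly and Zhang [15] constructed that state from independent seeds, for large degrees, up to a constant multiple of this threshold.

In this paper we prove the postulate on arbitrary graphs of bounded degree with long loops. Theorem 1 shows that pure beliefs are realizable and that their Bethe entropy is exact. Theorem 2 shows that the partition function is, to exponential order, the sum of the Bethe weights of the pure states.

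As in Plefka's expansion, we switch the interactions on and off while the means are held fixed. Convexity of the Bethe free energy on forests takes the place of a convergent series. We also borrow the work identity of [10], [16], the initialization of belief propagation at a sample [11], entropy inequalities obtained from graph covers [2], [3], [19], and the scheme of Yau's relative entropy method [21].

## 2 Model and Notation

We consider a sequence of Boltzmann machines with $n\to\infty$ nodes $h_i\in\{0,1\}$,

$$P(h)=\frac1Z e^{-E(h)},\qquad E(h)=-\sum_{(ij)}W_{ij}h_ih_j-\sum_i\theta_ih_i . \tag{1}$$

**Throughout, the degrees $z_i$ are at most a constant $\Delta$, the weights and thresholds are bounded by an arbitrary constant, and the length $g$ of the shortest loop tends to infinity.** Constants $C$ never depend on $n$, and $o(n)$ refers to $n\to\infty$ with all other parameters fixed. The Euclidean norm is $|x|$ and the $\ell_1$ norm is $|x|_1$.

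The variational free energy is $F(Q)=\langle E\rangle_Q-S(Q)$, where $S$ is the entropy. Put $Z(\Omega)=\sum_{h\in\Omega}e^{-E(h)}$. The minimum of $F$ over distributions on $\Omega$ is $-\log Z(\Omega)$, attained at $P(\cdot|\Omega)$. Since $|F|\le Cn$, conditioning $Q$ on $\Omega$ shows that

$$Q(\Omega)\to1\quad\Longrightarrow\quad \log Z(\Omega)\ge -F(Q)-o(n). \tag{2}$$

Let $B_R(i)$ and $\partial_R(i)$ be the nodes at distance at most $R$ and exactly $R$ from $i$. Define

$$m^R_i(h)=P(h_i=1\mid h_{\partial_R(i)}).$$

When the ball is a tree, this is the belief after $R$ rounds of belief propagation started from the configuration $h$. All such conditional means are bounded away from 0 and 1.

A set of nodes is *$R$-spread* if its mutual distances exceed $2R$. The nodes can be divided into a number of $R$-spread classes that depends only on $\Delta$ and $R$. For an $R$-spread set $I$, let $K_I$ redraw the balls $B_{R-1}(i)$, $i\in I$, from $P$ given all other nodes. Then

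$$F(Q)-F(QK_I)\ \ge\ \sum_{i\in I}J_i^R(Q), \tag{3}$$

where $J^R_i(Q)$ is the conditional KL-divergence of $Q$ from $P$ on $B_{R-1}(i)$, given $h_{\partial_R(i)}$. Indeed, the left side is the conditional divergence on all the balls together, given the rest. This dominates the sum over the balls because they are conditionally independent under $P$. By convexity, dropping part of the conditioning decreases each term.

A *local sum* is a function $\phi=\sum_i\phi_i$ whose terms are uniformly bounded, with $\phi_i$ depending only on variables within a fixed distance of $i$. The terms may also depend on means or beliefs within that distance, in a uniformly Lipschitz way.

## 3 The Bethe Approximation and Its Pure States

*Beliefs* $b$ are tables $b_i,b_{ij}$ satisfying the marginalization constraints. Their entries will always be at least some constant $\beta>0$. Write

$$q_i=b_i(1),\quad v_i=q_i(1-q_i),\quad \sigma_i=\frac{h_i-q_i}{\sqrt{v_i}},\quad \psi_{ij}=\frac{b_{ij}}{b_ib_j}=1+c_{ij}\sigma_i\sigma_j ,$$

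so that $c_{ij}$ is a correlation coefficient. With $I$ denoting mutual information, define

$$w_b(h)=\prod_ib_i(h_i)\prod_{(ij)}\psi_{ij}(h_i,h_j),\qquad S^{\rm BETHE}(b)=\sum_iS(b_i)-\sum_{(ij)}I(b_{ij}). \tag{4}$$

The same product taken over a subforest is a probability distribution $\nu^b$, a Markov chain on each component. These distributions are consistent under restriction to subtrees. For a local sum we may therefore define $\nu^b[\phi]=\sum_i\nu^b[\phi_i]$. For example, $\nu^b[\log w_b]=-S^{\rm BETHE}(b)$.

We use the following facts from [20, section 6]. Given means $q$, each link has a unique table with these marginals and odds ratio $e^{W_{ij}}$, and it depends smoothly on $q$. Call the resulting beliefs $b^q$, and write $\nu^q$ for their chain. These beliefs minimize the Bethe free energy at fixed means, with value

$$G^{\rm BETHE}(q)=\nu^q[E]-S^{\rm BETHE}(b^q).$$

On a forest this equals the exact Gibbs free energy $\min\{F(Q):\langle h\rangle_Q=q\}$, which is convex. On any graph, eqns. 59 and 73–75 of [20] give

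$$E(h)=-\log w_{b^q}(h)+G^{\rm BETHE}(q)+\nabla G^{\rm BETHE}(q)\cdot(h-q). \tag{5}$$

We measure the range of correlations in the beliefs themselves, by

$$\rho_R(i)=\nu^b\Big[\big|\nu^b(h_i=1\mid h_{\partial_R(i)})-q_i\big|\Big],\qquad \bar\rho_R(b)=\frac1n\sum_i\rho_R(i). \tag{6}$$

These quantities are non-increasing in $R$. A sequence of beliefs is **pure** if $\lim_R\limsup_n\bar\rho_R(b)=0$. This is the usual extremality, or non-reconstruction, condition. Distributions $Q$ **match** $b$ if, for every fixed $R$, the total variation distances between $Q$ and $\nu^b$ on the balls $B_R(i)$ sum to $o(n)$.

**Theorem 1** *Let $b$ be pure.*

*(a) Every $Q$ that matches $b$ has $S(Q)\le S^{\rm BETHE}(b)+o(n)$.*

*(b) There is a $Q$ that matches $b$ and has $S(Q)\ge S^{\rm BETHE}(b)-o(n)$. Under this $Q$, every local sum $\phi$ equals $\nu^b[\phi]+o(n)$ with probability tending to one.*

A **family of pure states** is a sequence of sets $\mathcal N$ of mean vectors, bounded away from 0 and 1, such that

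$$\sup_{q\in\mathcal N}|\nabla G^{\rm BETHE}(q)|_1=o(n),\qquad \lim_R\limsup_n\sup_{q\in\mathcal N}\bar\rho_R(b^q)=0 .$$

It is **separated** if, for some constant $\gamma>0$, distinct members satisfy $|q-q'|_1\ge\gamma n$. The set $\mathcal N$ may be empty for some $n$.

**Theorem 2** *(a) Every separated family of pure states satisfies*

$$\sum_{q\in\mathcal N}e^{-G^{\rm BETHE}(q)}\le Z\,e^{o(n)} .$$

*(b) Let $\varepsilon>0$. Every subsequence has a further subsequence on which there are a separated family of pure states $\mathcal N$, a fixed $R$, and disjoint sets of configurations $\Omega_q$, $q\in\mathcal N$, of total probability at least $1-\varepsilon$, such that for every $q\in\mathcal N$*

$$\big|\log Z(\Omega_q)+G^{\rm BETHE}(q)\big|\le\varepsilon n,\qquad \big|\langle h\rangle_{P(\cdot|\Omega_q)}-q\big|_1\le\varepsilon n,$$

*and $|m^R(h)-q|_1\le\varepsilon n$ for all $h\in\Omega_q$.*

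Two consequences are immediate.

**Corollary 1** *With the supremum taken over separated families of pure states,*

$$\limsup_n\frac1n\log Z=\sup_{\mathcal N}\ \limsup_n\frac1n\log\sum_{q\in\mathcal N}e^{-G^{\rm BETHE}(q)} .$$

**Corollary 2** *If $b^q$ is pure, then $-\log Z\le G^{\rm BETHE}(q)+o(n)$, whether or not $q$ is stationary.*

## 4 Removing the Links

The function $w_b$ need not sum to one on a graph with loops. We show that it sums to at most one after a local correction, which is small for pure beliefs.

**Lemma 1** *For every $R$ there is a local sum $T(h,b)\ge0$ such that, for large $n$,*

$$\sum_hw_b(h)e^{-T(h,b)}\le1,\qquad \nu^b[T]\le Cn\,\bar\rho_R(b),$$

*where $C$ depends only on $\Delta$ and $\beta$.*

**Proof of Lemma 1**

Color the links with $N=N(\Delta,R)$ colors so that links of the same color are more than $2R$ apart. Let $\mathcal G_k$ be the graph of links with colors at most $k$, and let $w_k$ be the product (4) on $\mathcal G_k$. Then $w_N=w_b$, and $w_0$ is a probability distribution.

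Let $D_e$ be the nodes within distance $R-1$ of the link $e$. Let $M_k$ and $M_k^*$ redraw all sets $D_e$ of color $k$, given the other nodes, from $w_{k-1}$ and $w_k$ respectively. These sets are disjoint and non-adjacent. Comparing the two normalizing constants gives

$$w_k(h)\,M_k(h,h')\prod_{e\text{ of color }k}r_e(h)^{-1}=w_{k-1}(h')\,M^*_k(h',h), \tag{7}$$

where $r_e(h)$ is the mean of $\psi_e$ under $w_{k-1}$, given $h$ outside $D_e$. In that conditional distribution the two ends of $e=(ij)$ are independent. Hence $r_e=1+c_{ij}a_ia_j$, where $a_i$ is the conditional mean of $\sigma_i$. Since $r_e\ge\beta$, we have $|\log r_e|\le C|a_i|$.

Starting at $h^N=h$, draw $h^{k-1}$ from $M_k(h^k,\cdot)$. Multiplying (7) over $k$ and summing over all paths gives

$$\sum_hw_b(h)\Big\langle\prod_er_e(h^{k(e)})^{-1}\,\Big|\,h\Big\rangle=1,$$

where $k(e)$ is the color of $e$. Put $T_e=\langle\,|\log r_e(h^{k(e)})|\,\mid h\rangle$ and $T=\sum_eT_e$. This is a local sum, since there are $N$ steps of bounded range. Jensen's inequality gives the first claim.

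To compute $\nu^b[T_e]$, replace the graph by a large fixed ball around $e$, which is a tree, and draw $h$ from $\nu^b$. By downward induction, $h^k$ has law $\nu^b$ on each component of $\mathcal G_k$. Indeed, a component of $\mathcal G_{k-1}$ is a subtree of a component of $\mathcal G_k$, and $M_k$ acts on it by a Gibbs update that preserves $\nu^b$. So $a_i$ is distributed as the $\nu^b$-conditional mean of $\sigma_i$ given part of $\partial_R(i)$. Therefore $\nu^b[T_e]\le C\rho_R(i)$. □

Non-negativity of the KL-divergence now gives, for every distribution $Q$,

$$S(Q)\le-\langle\log w_b\rangle_Q+\langle T\rangle_Q . \tag{8}$$

Writing $T(h,q)$ for $T(h,b^q)$ and using (5), we also obtain

$$F(Q)\ge G^{\rm BETHE}(q)-|\nabla G^{\rm BETHE}(q)|_1-\langle T(\cdot,q)\rangle_Q . \tag{9}$$

**Proof of Theorem 1(a)**

If $Q$ matches $b$, the right side of (8) is at most $S^{\rm BETHE}(b)+Cn\bar\rho_R(b)+o(n)$. Let $n$ and then $R$ tend to infinity. □

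## 5 Belief Propagation Started from a Sample

Call $Q$ *locally Boltzmann* for $P$ if $\sum_iJ^R_i(Q)=o(n)$ for every fixed $R$. The distribution $P$ itself is an example.

**Lemma 2** *Let $Q$ be locally Boltzmann. Along a subsequence there is $L=L_n\to\infty$, growing as slowly as desired, such that $m=m^L(h)$ has the following properties. All averages are under $Q$.*

*(i) $\lim_R\limsup_n\frac1n\langle|m^R-m|_1\rangle=0$.*

*(ii) $\langle|\nabla G^{\rm BETHE}(m)|_1\rangle=o(n)$.*

*(iii) For every local sum, $\sum_i\big|\langle\phi_i(h,m)\rangle-\langle\nu^m[\phi_i(\cdot,m)]\rangle\big|=o(n)$.*

*(iv) For fixed $R$ and any $x\in[0,1]^n$ there are errors $e_i\ge 0$ with $\sum_ie_i=o(n)$ such that*

$$\langle|m_i-x_i|\rangle\le\big\langle|Q(h_i=1\mid h_{\partial_R(i)})-x_i|\big\rangle+e_i .$$

**Proof of Lemma 2**

Let $Q^i$ be the law on $B_{L^*}(i)$ obtained from $Q$ by redrawing the interior from $P$. If $L^*\to\infty$ slowly enough, Pinsker's inequality shows that the total variation distances between $Q$ and $Q^i$ sum to $o(n)$. We may therefore compute near each node $i$ under $Q^i$, at a total cost $o(n)$.

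Under $Q^i$, the variable $m_i^R$ is the conditional mean of $h_i$ given all nodes of the ball at distance at least $R$. It is thus a reverse martingale in $R$, and Jensen's inequality gives (iv) under $Q^i$. To return to $Q$, note that

$$\big\langle|Q(h_i=1\mid h_{\partial_R(i)})-x_i|\big\rangle=\sum_y\big|\langle(h_i-x_i)\mathbf 1\{h_{\partial_R(i)}=y\}\rangle_Q\big| \tag{10}$$

is 2-Lipschitz in total variation.

Put $a_n(R)=\frac1n\langle|m^R|^2\rangle$. For $R\le R'\le L^*$,

$$\langle|m^R-m^{R'}|^2\rangle=n\big(a_n(R)-a_n(R')\big)+o(n). \tag{11}$$

Pass to a subsequence on which $a_n(R)$ converges for every $R$. The limits decrease to some $a_\infty$. Choose $L\le L^*/4$ growing so slowly that $a_n(R)\to a_\infty$ uniformly for $L/2\le R\le2L$. Then (11) gives (i).

Fix $r\ge1$. For $j\in B_r(i)$ let $m_j^{(i)}=P(h_j=1\mid h_{\partial_L(i)})$. Given $h_{\partial_L(i)}$, the interior is a Boltzmann tree. Its law on $B_r(i)$ is therefore exactly $\nu^{m^{(i)}}$, and $\partial_iG^{\rm BETHE}(m^{(i)})=0$. Furthermore,

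$$B_{L-r-1}(j)\subset B_{L-1}(i)\subset B_{L+r-1}(j).$$

So under $Q^j$ each of $m_j^{(i)}$ and $m_j$ is a conditional mean intermediate between $m_j^{L-r}$ and $m_j^{L+r}$. By (11),

$$\sum_i\sum_{j\in B_r(i)}\langle(m^{(i)}_j-m_j)^2\rangle=o(n).$$

Lipschitz continuity lets us replace $m^{(i)}$ by $m$, which proves (ii) and (iii). □

## 6 Local Samplers

Give each node an independent uniform seed. A *local sampler of radius $r$* computes an output $y_i$ from the seeds in $B_r(i)$, by a rule that may depend on $i$ and on the whole machine. Put $\ell=\min(g,\log\log n)$. All radii below are at most $\ell/5+O(1)$. The balls involved are then trees with $n^{o(1)}$ nodes.

An $M$-fold cover replaces each node by $M$ copies and each link by a perfect matching between the copies. Its balls of these radii are copies of the original ones. A sampler can therefore be run on every cover, with the same local marginals. For finitely valued outputs define

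$$S_*(y)=\inf_{\text{covers}}\ \frac1M\,S(\text{output on the cover}).$$

Clearly $0\le S_*(y)\le S(y)$. The next lemma is a form of the inequalities in [2], [3], [19].

**Lemma 3** $\quad S_*(y)\le\sum_iS(y_i)-\sum_{(ij)}I(y_i;y_j)$.

**Proof of Lemma 3**

Fix the graph, let $M\to\infty$, and choose the matchings independently and uniformly. The expected number of labelings of the cover with consistent frequency tables $t_i,t_{ij}$ is

$$\prod_i\binom M{Mt_i}\prod_{(ij)}\frac{\binom M{Mt_{ij}}}{\binom M{Mt_i}\binom M{Mt_j}}=e^{MS^{\rm BETHE}(t)+O(\log M)} .$$

There are polynomially many tables. Hence some cover has at most $\exp(M\max_tS^{\rm BETHE}(t)+O(\log M))$ labelings whose tables lie within $\epsilon$ of the marginals of $y$, the maximum being over those tables. By Chebyshev's inequality, the output on this cover is such a labeling with probability tending to one. Its entropy is therefore at most $M\max_tS^{\rm BETHE}(t)+o(M)$. Let $\epsilon\to0$. □

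It follows that sparse sets produced by local samplers are almost forests. Homogeneous bounds of this kind appear in [6].

**Lemma 4** *Fix $p\le1/e$. Let a local sampler produce a set $X$ that contains each node with probability at most $p$. For large $n$, the graph induced on $X$ becomes a forest after deleting a set of nodes of expected size at most $(\Delta+2)\langle|X|\rangle/\log(1/p)$.*

**Proof of Lemma 4**

Let $y_i$ indicate $i\in X$. Put $p_i=\langle y_i\rangle$, $p_{ij}=\langle y_iy_j\rangle$ and $l_i=\log(1/p_i)$, ignoring nodes with $p_i=0$. Then $S(y_i)\le p_i(l_i+1)$. Using $x\log(x/a)-x+a\ge0$ twice,

$$I(y_i;y_j)\ge p_{ij}\log\frac{p_{ij}}{p_ip_j}-p_{ij}\ge p_{ij}\max(l_i,l_j)-p_i-p_j .$$

Apply Lemma 3 and $S_*\ge0$ to $X\cap\{i:l_i\le u\}$, and integrate against $du/u^2$. Writing $e(X)$ for the number of links inside $X$, we get

$$\langle e(X)\rangle\le\Big(1+\frac{\Delta+1}{\log(1/p)}\Big)\langle|X|\rangle. \tag{12}$$

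Let $X'$ be the union of the components of $X$ with at least $\log(1/p)$ nodes. The other components are trees for large $n$. The set $X'$ is again produced by a local sampler, so it satisfies (12). The number of links outside a spanning forest is at most $e(X')-|X'|+|X'|/\log(1/p)$. Delete one end of each. □

## 7 Convexity near Pure Beliefs

In this section we assume that, for some fixed $R$ and $\eta\in(0,\frac12)$,

$$\rho_R(i)\le\eta\,v_i\quad\text{for every node }i. \tag{13}$$

Let $b^s$ have the same means $q$ as $b$ and correlations $sc_{ij}$, where $0\le s\le1-\eta$. Write $w_s$ and $\nu^s$ for the corresponding product and chain. Constants may depend on $\Delta,\beta,\eta,R$, but not on $s$.

### 7.1 Perturbations on Forests

**Lemma 5** *On every subforest, $\log\nu^s[e^{\lambda\cdot(h-q)}]\le C|\lambda|^2$ for all $\lambda$.*

**Proof of Lemma 5**

It suffices to treat a rooted tree. Sums over $j$ run over the children of $i$.

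We first bound the correlations at $s=1$ by the second moment argument of Kesten and Stigum (see [9]). Let $Y_i^k$ be the conditional mean of $\sigma_i$ given its descendants $k$ generations below, and let $V_i^k$ be its variance. By (13) and the Markov property, $V_i^k\le\eta$ for $k\ge R$. Since the nodes are binary, $\langle Y^k_j|\sigma_i\rangle=c_{ij}V_j^k\sigma_i$. Thus $Y=\sum_jc_{ij}Y^k_j$ and $A=\sum_jc_{ij}^2V_j^k$ satisfy $\langle\sigma_iY\rangle=A$ and $\langle Y^2\rangle\le A+A^2$. By Cauchy–Schwarz, $V_i^{k+1}\ge A/(1+A)$, so

$$\sum_jc_{ij}^2V_j^k\le\frac{V_i^{k+1}}{1-\eta}\qquad(k\ge R). \tag{14}$$

Let $\Gamma_i^k$ be the sum of the squared correlations of $i$ with its descendants $k$ generations below. Then $\Gamma_i^0=1$ and $\Gamma_i^{k+1}=\sum_jc_{ij}^2\Gamma_j^k$. Conditioning on a single descendant shows that $\Gamma_i^R\le\Delta^RV_i^R$. Induction with (14) gives $\Gamma_i^k\le\Delta^R(1-\eta)^{-k}$, and this bound is trivial for $k<R$. Consequently $N_i=\sum_k(1-\eta)^{3k/2}\Gamma_i^k$ satisfies

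$$1\le N_i\le C,\qquad\sum_js^2c_{ij}^2N_j\le\vartheta N_i,\qquad\vartheta=\sqrt{1-\eta}. \tag{15}$$

Now sum out the tree from the leaves. Write

$$\nu^s[e^{U(h_j-q_j)}\mid h_i]=e^{\chi_j(U)+\mu_j(U)(h_i-q_i)},\qquad U_i=\lambda_i+\sum_j\mu_j(U_j).$$

Jensen's and Hoeffding's inequalities give $\chi_j(U)\le U^2/8$. The quantity in the lemma is therefore at most $\sum_iU_i^2/8$. The derivative $\mu_j'$ is a difference of two probabilities whose log odds differ by a bounded amount. So, for a constant $t<1$,

$$|\mu_j(U)|\le\min(t|U|,C),\qquad\mu_j(U)=sc_{ij}\sqrt{v_j/v_i}\;U+O(U^2). \tag{16}$$

Put $x_i=|U_i|\sqrt{v_i/N_i}$. Call $i$ *large* if $x_i>\tau$ and *small* otherwise. If all children of $i$ are small, then (15), (16) and Cauchy–Schwarz give

$$x_i\le|\lambda_i|+(\sqrt\vartheta+C\tau)\Big(\sum_jx_j^2\Big)^{1/2}.$$

Fix $\tau$ so that $\sqrt\vartheta+C\tau<1$. There is then $\vartheta'<1$ such that, for every node,

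$$\min(x_i,\tau)^2\le C\lambda_i^2+\sum_{j\text{ large}}\tau^2+\vartheta'\sum_{j\text{ small}}x_j^2 ,$$

the inequality being trivial if $i$ has a large child. Summing over $i$ cancels the large nodes and yields $\sum_{i\text{ small}}U_i^2\le C|\lambda|^2$.

Let $k$ be the number of large nodes. Sum the inequality $|U_i|\le|\lambda_i|+t\sum_j|U_j|$ over them. Each node has at most one parent, so

$$(1-t)\tau k\le(1-t)\sum_{i\text{ large}}|U_i|\le C\sqrt k\,|\lambda| .$$

Hence $k\le C|\lambda|^2$. Finally, (16) gives $U_i^2\le2\lambda_i^2+C$, so the large nodes also contribute at most $C|\lambda|^2$. □

Regard $-\log w_s$ as the energy of a machine. Its Bethe–Gibbs free energy at the means $q+\delta$ is

$$\Phi(\delta)=\sum_{(ij)}{\rm KL}(b'_{ij}\|b^s_{ij})-\sum_i(z_i-1){\rm KL}(b'_i\|b_i),$$

where $b'_{ij}$ minimizes its term among tables with these means. Put $\Psi(\delta)=\delta\cdot\nabla\Phi(\delta)$ and $H=\nabla^2\Phi(0)$. Note that $\Phi$ and its gradient vanish at 0.

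Consider vectors $\delta$ supported on a set that induces a forest. The part of $\Phi$ belonging to this forest is its exact Gibbs free energy. It is convex, and by Lemma 5 and the Legendre transform it is at least $\kappa|\delta|^2$ for a constant $\kappa\in(0,1)$. A link leaving the set adds a conditional KL-divergence minimized under linear constraints, which is convex and non-negative. Hence

$$\Psi(\delta)\ge\kappa|\delta|^2,\qquad\delta^TH\delta\ge\kappa|\delta|^2\qquad\text{if the support of $\delta$ induces a forest.} \tag{17}$$

### 7.2 Perturbations Produced by Local Samplers

On the whole graph $H$ may have negative eigenvalues. The next lemma shows that small, centered perturbations produced by a local sampler cannot exploit them, even if a few coordinates are large.

**Lemma 6** *Fix $\beta'\in(0,\beta]$. There are $\eta_1>0$ and $C$, depending only on $\Delta,\beta,\beta',\eta,R$, such that for large $n$ every output $\delta$ of a local sampler with $q+\delta\in[\beta',1-\beta']^n$ satisfies*

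$$\frac\kappa2\langle|\delta|^2\rangle\le\langle\Psi(\delta)\rangle+C|\langle\delta\rangle|^2+C\,\#\{i:\langle\delta_i^2\rangle>\eta_1\}.$$

**Proof of Lemma 6**

The function $\Psi$ is a sum of smooth node and link terms that vanish to second order at 0. In the stated range, for $x,y$ with disjoint supports,

$$|\Psi(x+y)-\Psi(x)-\Psi(y)|\le C\sum_{i\sim j}|x_i||y_j|, \tag{18}$$

while $|\Psi(x)|\le C|x|^2$ and $|\Psi(y)-y^THy|\le C|y|^2\max_i|y_i|$.

Let $A=\langle|\delta|^2\rangle$. Call the nodes with $\langle\delta_i^2\rangle>\eta_1$ *exceptional*, and let $n_0$ be their number. Take a small $\zeta>0$ and put $N=\lceil\zeta^{-2}\rceil$. Constants below do not depend on $\zeta$. For some $k\in\{1,\dots,N\}$, the coordinates with $\zeta^{k+1}<|\delta_i|\le\zeta^k$ contribute at most $\zeta^2A$ to $A$. Split $\delta=x+y+u$ as follows:

- $u$ holds these intermediate coordinates and the exceptional ones;
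- $x$ holds the remaining coordinates of size greater than $\zeta^k$;
- $y$ holds the remaining coordinates of size at most $\zeta^{k+1}$.

Then $\langle|u|^2\rangle\le\zeta^2A+n_0$, and $|x_i||y_j|\le\zeta x_i^2$. By (18) and Cauchy–Schwarz,

$$\langle\Psi(\delta)\rangle\ge\langle\Psi(x)\rangle+\langle y^THy\rangle-C\zeta A-Cn_0/\zeta. \tag{19}$$

The support of $x$ contains each node with probability at most $\eta_1\zeta^{-2N}$, and its expected size is at most $\zeta^{-2N}A$. If $\eta_1$ is small enough, Lemma 4 makes it a forest by deleting at most $\zeta^2A$ nodes on average. Since $|x_i|\le1$, eqns. (17) and (18) give

$$\langle\Psi(x)\rangle\ge\kappa\langle|x|^2\rangle-C\zeta A .$$

For $y$ use the Hoeffding decomposition $y=\sum_Dy^D$ into orthogonal components indexed by sets $D$ of seeds. If the sampler has radius $r$, then $y_i^D=0$ unless $D\subset B_r(i)$. Each $y^D$ with $D\ne\emptyset$ is therefore supported on one ball of radius $r$, which is a tree. By orthogonality and (17),

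$$\langle y^THy\rangle\ge\kappa\langle|y|^2\rangle-C|\langle y\rangle|^2 .$$

At a node that is not exceptional, $|\langle y_i\rangle-\langle\delta_i\rangle|\le\zeta^{-N-1}\langle\delta_i^2\rangle$. Thus, for small $\eta_1$,

$$|\langle y\rangle|^2\le2|\langle\delta\rangle|^2+2\eta_1\zeta^{-2N-2}A\le2|\langle\delta\rangle|^2+\zeta A .$$

Inserting these bounds in (19) gives $\langle\Psi(\delta)\rangle\ge(\kappa-C\zeta)A-C|\langle\delta\rangle|^2-Cn_0/\zeta$. Choose $\zeta$ with $C\zeta\le\kappa/2$, and then choose $\eta_1$. □

## 8 Switching On the Links at Fixed Means

We now follow the best local sampler as $s$ grows from 0, where independent sampling is exact. Its error will grow at a rate proportional to itself, and so will remain negligible.

**Proof of Theorem 1(b)**

*Step 1: making purity uniform.* Multiplying correlations by factors in $[0,1]$ cannot increase any $\rho_R(i)$. Indeed, the new chain is a mixture of chains with some links cut, the expression (10) is convex in the distribution, and cutting links discards observations.

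Fix $\eta\in(0,\frac12)$. By purity there is an $R$ such that, for large $n$, (13) fails at no more than $\eta n$ nodes. Set $c_{ij}=0$ on their links. All entries remain at least $\beta^2$, which we rename $\beta$. Put $K=1+2\Delta/\beta$. Choose $\beta'\le\beta$ so that all conditional means of the machines $w_s(h)e^{\lambda\cdot h}$ with $|\lambda_i|\le2K$ lie in $[\beta',1-\beta']$. Lemma 6 supplies $\eta_1$.

Next choose $R_1$ such that $\rho_{R_1}(i)>\eta_1/2$ at no more than $\eta n$ nodes, and set the correlations on their links to zero too. This preserves (13) and the constants of section 7. Let $b^s$ be built from the modified beliefs. Then $\rho_{R_1}(i)\le\eta_1/2$ for every node and every $s\le1-\eta$.

*Step 2: the cost of a sampler.* For a sampler with binary output $h$, law $Q$ and means $q'$, define

$$\mathcal C_s=-S_*(h)-\langle\log w_s\rangle_Q+K|q'-q|^2 . \tag{20}$$

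Write $\mathcal K(U)$ for the KL-divergence of $Q$ from $\nu^s$ on a subtree $U$. Take disjoint balls $U_1,U_2,\dots$ of a fixed radius. Set $y_i=h_{U_k}$ for $i\in U_k$ and $y_i=h_i$ elsewhere. These labels determine $h$ on every cover. Since $I(y_i;y_j)\ge I(h_i;h_j)$, Lemma 3 gives

$$S_*(h)\le\sum_kS(h_{U_k})+\sum_{i\notin\cup U_k}S(h_i)-{\sum_{(ij)}}'I(h_i;h_j),$$

where the prime excludes links inside a ball. For each remaining link,

$$I(h_i;h_j)-\langle\log\psi^s_{ij}\rangle=\mathcal K(ij)-\mathcal K(i)-\mathcal K(j)\ge-\mathcal K(i)-\mathcal K(j).$$

Also $\mathcal K(i)\le(q_i'-q_i)^2/v_i$ and $v_i\ge\beta/2$. The choice of $K$ therefore gives $\mathcal C_s\ge|q'-q|^2+\sum_k\mathcal K(U_k)$. Summing over spread classes, we obtain for every fixed $R'$

$$|q'-q|^2\le\mathcal C_s,\qquad\sum_i\mathcal K(B_{R'}(i))\le C_{R'}\,\mathcal C_s . \tag{21}$$

*Step 3: choosing the radius.* Let $D_r(s)$ be the infimum of $\mathcal C_s$ over samplers of radius $r$. It lies in $[0,Cn]$, is non-increasing in $r$, and is $Cn$-Lipschitz in $s$. Independent sampling gives $D_r(0)=0$.

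Put $k=\lfloor\sqrt\ell\rfloor$. By the pigeonhole principle there is an $r$ with $r+k\le\ell/10$ for which $\int(D_r-D_{r+k})\,ds=o(n)$. The Lipschitz bound then implies

$$\sup_s\big(D_r(s)-D_{r+k}(s)\big)=o(n). \tag{22}$$

In the next two steps, take any sequence $s=s_n\le1-\eta$ and samplers of radius $r$ with $\mathcal C_s\le D_r(s)+1$.

*Step 4: these samplers are locally Boltzmann.* Let $\pi\propto w_s(h)e^{\lambda\cdot h}$, where $\lambda=-2K(q'-q)$. Fix $R'$, an $R'$-spread class $I$, and $a\in(0,1)$. Modify the sampler so that each $i\in I$, independently with probability $a$, redraws $B_{R'-1}(i)$ from $\pi$. The new radius is at most $r+k$ for large $n$.

Apply (3) to the lift of $\pi$ on any $M$-fold cover, and average over the chosen balls using convexity of the free energy. The free energy for $\pi$ decreases by at least $Ma\sum_{i\in I}J_i^{R'}(Q)$. The energy per copy is the same on all covers, so this bound passes to the infimum that defines $S_*$.

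The new means $q''$ satisfy $|q''_i-q'_i|\le a$, and

$$K|q''-q|^2=K|q'-q|^2-\lambda\cdot(q''-q')+K|q''-q'|^2 .$$

The new cost is therefore at most $\mathcal C_s-a\sum_{i\in I}J_i^{R'}(Q)+Ka^2n$. By (22), $\sum_{i\in I}J_i^{R'}(Q)\le Kan+o(n)$. Since $a$ is arbitrary, $Q$ is locally Boltzmann for $\pi$.

*Step 5: the derivative of the cost.* Apply Lemma 2 to $Q$ and $\pi$ with $L\le k$, and put $\delta=m-q$. This is the output of a local sampler. Part (iii), applied to $\phi_i=h_i$, gives $|\langle\delta\rangle-(q'-q)|_1=o(n)$. The gradient of the Bethe–Gibbs free energy of $\pi$ is $\nabla\Phi-\lambda$, so part (ii) gives

$$\langle\Psi(\delta)\rangle=\lambda\cdot(q'-q)+o(n)\le o(n).$$

By part (iv), eqn. (10) and step 1,

$$\langle\delta_i^2\rangle\le\eta_1/2+2d_i+e_i ,$$

where $d_i$ is the total variation distance between $Q$ and $\nu^s$ on $B_{R_1}(i)$. By (21) and Pinsker's inequality, at most $C\mathcal C_s+o(n)$ nodes have $\langle\delta_i^2\rangle>\eta_1$. Lemma 6 and (21) now give

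$$\langle|\delta|^2\rangle\le C\mathcal C_s+o(n). \tag{23}$$

We have $\partial_s\log w_s=\sum_{(ij)}c_{ij}\sigma_i\sigma_j/\psi^s_{ij}$. By part (iii), its average can be computed, up to $o(n)$, from the link tables of $\pi$ with means $m$. Such a table is proportional to $b^s_{ij}e^{fh_i+f'h_j}$, and smoothness gives $|f|+|f'|\le C(|\delta_i|+|\delta_j|)$. Up to a bounded normalization, the link contributes

$$c_{ij}\,\langle\sigma_ie^{fh_i}\rangle_{b_i}\langle\sigma_je^{f'h_j}\rangle_{b_j}=O(|ff'|)=O(\delta_i^2+\delta_j^2).$$

There is no first order term because the means were held fixed. By (23), with the sampler unchanged,

$$|\partial_s\mathcal C_s|\le C\mathcal C_s+o(n). \tag{24}$$

We obtained this on a further subsequence of an arbitrary subsequence, for arbitrary $s_n$ and with the same $C$. It therefore holds on the full sequence, uniformly in $s$.

*Step 6: integrating.* Since $|\partial_s^2\log w_s|\le Cn$, eqn. (24) gives

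$$D_r(s+\tau)\le(1+C\tau)(D_r(s)+1)+\tau\,o(n)+C\tau^2n .$$

Iterating from $D_r(0)=0$ with $\tau=(1-\eta)/N$ gives $D_r(1-\eta)\le Cn/N+o(n)$ for every fixed $N$. Hence $D_r(1-\eta)=o(n)$.

By (21), a nearly optimal sampler matches $b^{1-\eta}$. By (20),

$$S(Q)\ge S_*(h)\ge S^{\rm BETHE}(b^{1-\eta})-o(n).$$

The tables of $b^{1-\eta}$ differ from the original ones by $O(\Delta\eta n)$ in total. Letting $\eta\to0$ slowly with $n$ gives a sampler that matches $b$ and has the required entropy. Each term of a local sum is independent of all but $n^{o(1)}$ others, so Chebyshev's inequality gives the concentration. □

## 9 The Sum over Pure States

By (5), the conditional laws of $\nu^q$ inside a ball are those of $P$ with the thresholds shifted by $\nabla G^{\rm BETHE}(q)$. Hence, for every fixed $R$,

$$\nu^q\big[|m^R-q|_1\big]=n\bar\rho_R(b^q)+O(|\nabla G^{\rm BETHE}(q)|_1). \tag{25}$$

For the same reason, if $K_I\phi$ denotes the average of a local sum after the update $K_I$, then

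$$\nu^q[K_I\phi]=\nu^q[\phi]+O(|\nabla G^{\rm BETHE}(q)|_1). \tag{26}$$

**Proof of Theorem 2**

(a) Choose $R'$ such that $\bar\rho_{R'}(b^q)\le\gamma/4$ throughout $\mathcal N$ for large $n$. The sets

$$\{h:|m^{R'}(h)-q|_1<\gamma n/2\},\qquad q\in\mathcal N, \tag{27}$$

are disjoint. The distribution $Q$ of Theorem 1(b) has $F(Q)\le G^{\rm BETHE}(q)+o(n)$. By (25), it gives the set (27) probability tending to one. By (2), this set has weight at least $e^{-G^{\rm BETHE}(q)-o(n)}$. The error is uniform in $q$, since the argument applies to every choice of one member for each $n$. Sum over $q$.

(b) Assume $\varepsilon<1$ and apply Lemma 2 with $Q=P$. Parts (ii) and (iii), together with (25), give

$$n\langle\bar\rho_R(b^m)\rangle=\langle|m^R-m|_1\rangle+o(n).$$

By part (i), $\lim_R\limsup_n\langle\bar\rho_R(b^m)\rangle=0$. Choose increasing radii $R_k$ at which both $\langle\bar\rho_{R_k}(b^m)\rangle$ and $\langle|m^{R_k}-m|_1\rangle/n$ are eventually below $\varepsilon4^{-k}/8$. Let $k_n\to\infty$ slowly. Markov's inequality gives a set $\Omega$ with $P(\Omega)\ge1-\varepsilon/2$ on which $|\nabla G^{\rm BETHE}(m)|_1=o(n)$ uniformly, and

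$$\bar\rho_{R_k}(b^m)\le2^{-k},\qquad|m^{R_k}-m|_1\le2^{-k}n\qquad(k\le k_n). \tag{28}$$

Thus $\mathcal M=\{m(h):h\in\Omega\}$ is a family of pure states.

*Choice of the family.* Let $R=R_k$ with $2^{-k}\le\varepsilon/8$. Divide the nodes into $N$ classes $I$ that are $R$-spread, and put $\alpha=\varepsilon^2/(8N)$. Take $T$ from Lemma 1 and define the local sum

$$T^+=T+\sum_IK_IT .$$

If the radius in Lemma 1 is large enough, (26) gives $\nu^q[T^+]\le\alpha n$ for all $q\in\mathcal M$. Lemma 2(ii), (iii) and Markov's inequality similarly give $P(T^+(h,m)>\alpha n)\le\varepsilon/2$.

Choose $\gamma\le\varepsilon/8$ so small that changing $q$ by at most $\gamma n$ in $\ell_1$ changes $T^+$ by at most $\alpha n$. Let $\mathcal N$ be a maximal $\gamma n$-separated subset of $\mathcal M$.

*Choice of the sets.* Say that $h$ *fits* $q$ if

$$|m^R(h)-q|_1\le\varepsilon n/2\qquad\text{and}\qquad T^+(h,q)\le2\alpha n .$$

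First put into $\Omega_q$ all configurations in the set (27) that fit $q$. Then assign each remaining configuration that fits some member of $\mathcal N$ to one such member. By maximality and (28), every $h\in\Omega$ with $T^+(h,m(h))\le\alpha n$ is assigned. The total probability is therefore at least $1-\varepsilon$.

*Weights.* Under the distribution of Theorem 1(b), a configuration fits $q$ and lies in (27) with probability tending to one. For $Q=P(\cdot|\Omega_q)$, eqns. (2) and (9) then give, uniformly in $q$,

$$G^{\rm BETHE}(q)-2\alpha n-o(n)\le F(Q)=-\log Z(\Omega_q)\le G^{\rm BETHE}(q)+o(n).$$

*Means.* Since $\langle T\rangle_{QK_I}=\langle K_IT\rangle_Q\le2\alpha n$, eqn. (9) gives the same lower bound for $F(QK_I)$. By (3) and Pinsker's inequality,

$$2\sum_{i\in I}\big(\langle h_i\rangle_Q-\langle m_i^R\rangle_Q\big)^2\le F(Q)-F(QK_I)\le2\alpha n+o(n).$$

Summing over the $N$ classes and using Cauchy–Schwarz gives $|\langle h\rangle_Q-\langle m^R\rangle_Q|_1\le\varepsilon n/2$ for large $n$. Every configuration in $\Omega_q$ fits $q$, so $|\langle h\rangle_Q-q|_1\le\varepsilon n$. □

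## 10 Discussion

The rule proposed by Welling and Teh becomes a theorem when it is applied to one mode at a time. Every machine with long loops decomposes into modes whose correlations decay in the sense of (6), and the Bethe approximation is asymptotically exact for each. If the separated families have subexponential size, the best pure state alone gives the free energy per node. Otherwise the number of states must be included, as in Corollary 1.

Corollary 2 restores a variational bound well beyond the uniqueness regime. Take $\theta_i=-\frac12\sum_jW_{ij}$ and $q_i=\frac12$, with arbitrary signs and $\tanh(|W_{ij}|/4)\le t$. In the corresponding tree distribution, the information that a set of nodes carries about the root is at most a constant times the sum of their squared correlations with it [9]. The beliefs are therefore pure when $(\Delta-1)t^2<1$, whereas uniqueness is guaranteed by $(\Delta-1)t<1$.

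Purity cannot be dropped. With strong repulsive weights the symmetric beliefs make almost every pair of neighbors disagree, which no distribution achieves on a graph far from bipartite. The girth assumption can be relaxed: deleting $o(n)$ links changes $\log Z$ by $o(n)$. Corollary 1, applied after such a deletion, thus covers all locally tree-like graphs of bounded degree.

Our error terms come without rates. The states are only approximately stationary, their weights are determined only to exponential order, and we give no efficient way to find or count them. Extending Lemma 5 to nodes with more than two values is the main step needed to treat general graphical models. It would also be interesting to know whether, on every graph with long loops, the sum over pure states is bounded to exponential order by the weight of the global Bethe minimum, pure or not.
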